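# Identifiability of Underdetermined Post-Nonlinear Mixtures With Infinite Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study convolutive post-nonlinear mixtures with any number of sources and of sensors, a single sensor included. The sources are independent, i.i.d. in time, and have moments of all orders; they may be discrete. The filters are stable, but need not be causal or invertible. Gaussian noise may enter before the distortions, which are smooth and invertible. We prove that, within this class, the law of the observations determines the distortions, the number of non-Gaussian sources and all their filters, up to scales, delays and order. Each sensor must meet two conditions. Its memory must be infinite and must not decay faster than every exponential. Its input must satisfy a support condition, which is automatic under Gaussian noise. Neither condition can simply be omitted.**

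***Index Terms*—Blind identification, convolutive mixture, discrete sources, identifiability, post-nonlinear mixture, underdetermined mixture.**

## I. Introduction

IN a post-nonlinear (PNL) mixture, independent sources are combined linearly, and each sensor then applies an unknown invertible distortion. The mixture is *identifiable* if the law of the observations determines both stages, up to trivial ambiguities.

Taleb and Jutten [1] introduced the model for instantaneous mixtures with as many sensors as sources. Bounded sources were treated in [2]. Achard and Jutten [3] considered differentiable densities with arbitrary support and left discrete sources open. The instantaneous problem is delicate: for a triangular mixture of two sources, Zhang and Hyvärinen [4] found laws for which identifiability fails. Methods for mixtures with memory appear in [5] for one source, in [6] for square systems, and in [7] for one Gaussian source.

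In these works, the sources are a function of the observations. The same holds for redundant PNL mixtures [8] and for recent results on other nonlinear models [9], [10]. This property is lost when sources outnumber sensors, or when noise precedes the distortions. No separating system exists then, and the change-of-variables formula for the density is not available. Without distortions, it is known that an underdetermined mixing matrix remains identifiable [11], [12], as does the filter of a non-Gaussian linear process [13].

We show that infinite memory makes the whole PNL system identifiable in this setting, under the assumptions of Section II. Each distortion is determined by the output of its own sensor, however many sources reach it. No density is required, so discrete sources are covered. The instantaneous discrete problem of [3] is not addressed.

The proof compares correlations at long lags. Its starting point comes from the theory of long-memory moving averages: the mean derivative of a function governs its long-range correlations. This is the power rank of Ho and Hsing [14]; see also [15]. We also use the decomposition of Hoeffding [16]. The new steps are a lower bound that survives cancellations between sources, and a three-point identity that forces the derivatives attached to two competing models to commute.

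Section II states the model and the theorem. Section III contains three lemmas, from which the theorem is deduced in Section IV.

## II. Model, Assumptions and Theorem

### A. Model

Consider $P\ge1$ sensors and $K\ge0$ sources. For $t\in\mathbb Z$, the observations are

$$X_p(t)=f_p(Z_p(t)),\qquad Z_p(t)=\sum_{j=1}^K\sum_{k\in\mathbb Z}a_{pj}(k)S_j(t-k)+N_p(t),\tag{1}$$

where each $f_p$ is continuous and strictly monotone on $\mathbb R$.

Suppose that a second model of this form, marked with tildes, gives the process $X$ the same law. Its number $\tilde K$ of sources is arbitrary. With $h_p=\tilde f_p^{-1}\circ f_p$, the process $(h_p(Z_p(t)))_{p,t}$ has the law of $\tilde Z$.

Let $\Sigma_p$ be the support of $Z_p(0)$, and let $R_p(n)=\operatorname{Cov}(Z_p(0),Z_p(n))$. We measure the memory of sensor $p$ by

$$A_p(n)=\max\{|R_p(n)|,\ |a_{pj}(\pm n)|:1\le j\le K\},\qquad \rho_p=\limsup_{n\to\infty}A_p(n)^{1/n}.\tag{2}$$

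### B. Assumptions

H1) In both models, the sources are mutually independent. Each is i.i.d. in time, centered and non-Gaussian, with moments of all orders. The noise $N$ is a centered stationary Gaussian vector process, possibly zero, independent of the sources. The filters and the noise autocovariances are absolutely summable. The columns $(a_{pj})_p$ are nonzero, and no two agree up to a scale and a delay.

H2) The functions $f_p$ and $\tilde f_p$ have the same range, and $h_p$ is a $C^\infty$ diffeomorphism of $\mathbb R$.

H3) $\rho_p>0$.

H4) If $\rho_p<1$, then $\Sigma_p$ is an interval or $h_p$ is real analytic. If $\rho_p=1$, then $\Sigma_p$ is $\mathbb R$ or a compact interval.

No condition on memory or support is imposed on the second model.

*Remark 1:* The non-Gaussianity and the condition on the columns in H1 are normalizations. Gaussian sources, in any number, can be included in $N$. Sources whose columns agree up to scale and delay can be merged. The merged source is non-Gaussian by Cramér's theorem: a sum of independent variables is Gaussian only if each term is [17].

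*Remark 2:* If $N_p$ and $\tilde N_p$ are both nonzero, H2 and H4 hold automatically. Indeed, $Z_p(0)$ and $\tilde Z_p(0)$ then have smooth positive densities. Both distortions have as range the interior of the support of $X_p(0)$, and the monotone map $h_p$ between the two laws is a smooth diffeomorphism.

*Remark 3:* For rational filters and a rational noise spectrum, $\rho_p<1$. One pole in $\mathbb C\setminus\{0\}$, in one filter $a_{pj}$, then gives H3.

Assumption H3 cannot be omitted. Up to centering, let $S_1$ be uniform on $\{0,1\}$, let $S_2$ be uniform on $[0,1]$, and put

$$Z(t)=S_1(t)+S_1(t-1)+S_2(t),\qquad h(z)=z+\tfrac1{10}\sin 2\pi z .$$

The support is an interval and $h$ is analytic. Yet $h(Z(t))=S_1(t)+S_1(t-1)+h(S_2(t))$ is again a linear mixture.

*Remark 4:* Assumption H4 cannot be omitted either. Let $Z(t)=\sum_{k\ge0}4^{-k}S(t-k)$ with $S$ uniform on $\{-1,1\}$. Take a diffeomorphism with $h(z)=z+\operatorname{sign}z$ for $|z|\ge2/3$. Then $h(Z(t))=Z(t)+S(t)$, which is a linear mixture with a different filter.

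We do not claim that H3 and H4 are the weakest possible conditions. For instance, infinite filters with $\rho_p=0$ remain open, as do half-line supports with $\rho_p=1$.

### C. Theorem

**Theorem 1:** Let two models (1) give the same law to $X$, and assume H1–H4 for every sensor. Then the following hold.

(a) There are constants $d_p\ne0$ such that $h_p(z)=d_pz$ on $\Sigma_p$.

(b) $\tilde K=K$. After a permutation of the sources, there are scales $b_j\neq0$ and delays $\tau_j\in\mathbb Z$ such that

$$\tilde a_{pj}(k)=d_p\,b_j\,a_{pj}(k-\tau_j)\quad\text{for all }p,j,k .$$

Moreover, $S_j$ and $b_j\tilde S_j$ have the same cumulants of all sufficiently large orders.

With $P=1$, a single distorted signal thus determines the number of non-Gaussian sources and each of their filters. In the square case, the theorem also gives separation.

**Corollary 1:** Let (1) satisfy H1 and H3, with $P=K$ and $N=0$. Let $Y=\mathbf B*g(X)$, where $g$ acts componentwise and the maps $h_p=g_p\circ f_p$ are $C^\infty$ diffeomorphisms of $\mathbb R$ satisfying H4. Suppose that $\mathbf B$ is a summable matrix filter whose frequency response is everywhere invertible. If the components of $Y$ are mutually independent, i.i.d. in time, and have moments of all orders, then they are the sources, up to order, scales, delays and additive constants.

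## III. Three Lemmas

### A. Outlines

Part (a) concerns one sensor, so we drop the index $p$ and write $W(t)=h(Z(t))$. In each model, we delete the sources that do not reach this sensor and merge the others as in Remark 1. This leaves $\rho$ unchanged.

A distant source sample moves $Z(0)$ only slightly. Its mean effect on $F(Z(0))$ is therefore proportional to $\mathbb EF'(Z(0))$. The second model gives $\mathbb E(F'/h')(Z(0))$ instead. We want these two linear forms to be proportional.

Two-point correlations leave one other possibility: one form may act at one end of a long lag, and the other form at the other end. To exclude it, we compute a three-point correlation in both models. The two computations apply $d/dz$ and $d/dw$ to the middle function in opposite orders.

Lemma 1 provides the expansions. Lemma 2 selects lags at which their errors are small. Lemma 3 will show that their main terms do not cancel.

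### B. Correlations of Weakly Overlapping Sums

Let $(\xi_i)_{i\ge1}$ be independent centered variables with $\sup_i\mathbb E|\xi_i|^q<\infty$ for every $q$. Let

$$U=\sum\alpha_i\xi_i,\qquad V=\sum\beta_i\xi_i,\qquad T=\sum\gamma_i\xi_i$$

have summable coefficients. Define the overlaps

$$e_i=|\alpha_i||\beta_i|+|\beta_i||\gamma_i|+|\alpha_i||\gamma_i|,\qquad M=\sum e_i,\qquad M'=\sum|\alpha_i||\gamma_i| .$$

Let $G,F,H$ be smooth, with derivatives of polynomial growth. The constants below depend only on the dimensions and on bounds for the moments, the $\ell^1$ norms of the coefficients, and this growth.

**Lemma 1:** In (i) and (ii), take $\gamma=0$ and allow $U,V$ to be vectors.

(i) $\operatorname{Cov}(G(U),F(V))=O(M)$.

(ii) If $\mathbb E\nabla G(U)=0$, then

$$\operatorname{Cov}(G(U),F(V))=\operatorname{Cov}(G(U),V)\cdot\mathbb E\nabla F(V)+O(M^2).$$

(iii) Let $U,V,T$ be scalar, let $G(U),F(V),H(T)$ be centered, and suppose that $\mathbb EG'(U)=0$. Then

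$$\mathbb E[G(U)F(V)H(T)]=\operatorname{Cov}(G(U),V)\operatorname{Cov}(F'(V),H(T))+O(M^{5/2}+MM').$$

(iv) If also $\mathbb EF'(V)=0$, then $M'$ in (iii) may be replaced by $|\operatorname{Cov}(F(V),U)|+|\operatorname{Cov}(F(V),T)|$.

*Proof:* Let $\Delta_i$ be the identity minus the expectation over $\xi_i$. For $i\ne j$, put

$$G_i=\Delta_i\mathbb E[G(U)\mid\xi_i],\qquad G_{ij}=\Delta_i\Delta_j\mathbb E[G(U)\mid\xi_i,\xi_j],$$

and use the same notation for the other functions. For at most three distinct indices, Taylor's formula gives, in every $L^q$ norm with $q<\infty$,

$$\Delta_{i_1}\cdots\Delta_{i_k}G(U)=O(|\alpha_{i_1}|\cdots|\alpha_{i_k}|),\tag{3}$$

$$G_i=\xi_i\,\alpha_i\cdot\mathbb E\nabla G(U)+O(|\alpha_i|^2),\tag{4}$$

and, in the scalar case,

$$G_{ij}=\alpha_i\xi_i\,(G')_j+O(\alpha_i^2|\alpha_j|).\tag{5}$$

Indeed, all intermediate points are bounded by $\sum|\alpha_i|(|\xi_i|+|\xi_i'|)$, where $\xi'$ is an independent copy, and this sum has bounded moments. The same estimates hold for $F$ and $H$.

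Now regard $G,F,H$ as functions of three separate sequences. Let $\delta_i$ be the law of $(\xi_i,\xi_i,\xi_i)$, and let $\pi_i$ be the law of three independent copies of $\xi_i$. For functions $x,y,z$ of $\xi_i$,

$$\begin{aligned}\int x\otimes y\otimes z\;d(\delta_i-\pi_i)={}&\mathbb E[\Delta_ix\,\Delta_iy]\,\mathbb Ez+\mathbb E[\Delta_ix\,\Delta_iz]\,\mathbb Ey\\&+\mathbb E[\Delta_iy\,\Delta_iz]\,\mathbb Ex+\mathbb E[\Delta_ix\,\Delta_iy\,\Delta_iz].\end{aligned}\tag{6}$$

Telescoping from $\bigotimes\delta_i$ to $\bigotimes\pi_i$ three times gives

$$\mathbb E[GFH]=\mathbb EG\,\mathbb EF\,\mathbb EH+\sum_iI_i+\sum_{i<j}I_{ij}+\sum_{i<j<k}I_{ijk}.\tag{7}$$

Each $I$ is an integral of $GFH$ with $\delta-\pi$ at the displayed indices. All other indices carry $\pi$, except that those above $k$ carry $\delta$ in $I_{ijk}$. The telescoping converges because the coefficients are summable.

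Every term of (6) places $\Delta_i$ on at least two factors. By (3) and Hölder's inequality, the three kinds of integrals are $O(e_i)$, $O(e_ie_j)$ and $O(e_ie_je_k)$. Taking $H=1$, we obtain

$$\operatorname{Cov}(G(U),F(V))=\sum_i\mathbb E[G_iF_i]+O(M^2).\tag{8}$$

Together with (4), this proves (i) and (ii).

If all three factors are centered, a term of $I_i$ or $I_{ij}$ vanishes unless each factor receives some $\Delta$. Also,

$$\sum|\alpha_i\beta_i\gamma_i|\le\sum e_i^{3/2}\le M^{3/2}.$$

So the terms of $\sum I_{ij}$ that use the last term of (6) total $O(M^{5/2})$. Hence

$$\mathbb E[GFH]=\sum_i\mathbb E[G_iF_iH_i]+\sum_{i\ne j}\mathbb E\big[G_iF_{ij}H_j+F_iG_{ij}H_j+F_iH_{ij}G_j\big]+O(M^{5/2}).\tag{9}$$

In (iii), $G_i=O(\alpha_i^2)$. By (5), applied to $F$,

$$\sum_{i\ne j}\mathbb E[G_iF_{ij}H_j]=\sum_{i\ne j}\beta_i\mathbb E[G_i\xi_i]\;\mathbb E[(F')_jH_j]+O(M^3).$$

Adding the terms $i=j$ costs $O(\sum\alpha_i^2\beta_i^2|\gamma_i|)=O(M^{5/2})$. By (8), the resulting product of sums is the main term of (iii), up to $O(M^3)$. The single sum in (9) is $O(\sum\alpha_i^2|\beta_i\gamma_i|)=O(MM')$. The two other double sums are $O(MM')$ by (3). This proves (iii).

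In (iv), $F_i=O(\beta_i^2)$, so the single sum is $O(M^{5/2})$. The computation just made now applies to the two other double sums. Up to $O(M^{5/2})$, they equal

$$\operatorname{Cov}(F(V),U)\operatorname{Cov}(G'(U),H(T))\quad\text{and}\quad\operatorname{Cov}(F(V),T)\operatorname{Cov}(H'(T),G(U)).$$

Part (i) completes the proof. ∎

### C. Choice of the Lags

Let $A_Z$ and $A_W$ be the envelopes (2) of the two models. Put

$$A=\max(A_Z,A_W),\qquad m(n)=A(n)+\sum_kA(k)A(k+n),\qquad\rho_*=\limsup_{n\to\infty}A(n)^{1/n}.$$

The sequences $A$ and $m$ are even and summable, and $0<\rho\le\rho_*\le1$.

We shall apply Lemma 1 to two or three distant blocks of samples, of fixed lengths. In either model, we can arrange that

$$M=O\big(\max m(t-s)\big),\quad t,s\text{ in different blocks}.\tag{10}$$

For the sources, this is immediate. For the noise, note that its covariance at lag $n$ is $O(m(n))$, since it equals $R(n)$ minus the contribution of the sources. Write the noise samples as $\Gamma^{1/2}\zeta$, where $\Gamma$ is their covariance matrix and $\zeta$ is standard Gaussian. A nonzero noise has a spectral density, so the diagonal blocks of $\Gamma$ are positive definite. The square root is smooth near a positive definite matrix. Thus the off-diagonal blocks of $\Gamma^{1/2}$ obey the bound (10).

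For the three times $-\nu,0,\nu$, the expansion $(\sigma^2I+E)^{1/2}=\sigma I+E/(2\sigma)+O(\|E\|^2)$ also gives

$$M'=O\big(m(2\nu)+m(\nu)^2\big).\tag{11}$$

When only the first model is used, these bounds hold with $A_Z$ in place of $A$.

**Lemma 2:** There is an infinite set $\mathcal N$ of positive integers on which $\eta=A(n)>0$ and the following hold, for every fixed $t\in\mathbb Z$, as $n\to\infty$ in $\mathcal N$.

(i) $w(k)=\sup_{n\in\mathcal N}A(n+k)/A(n)$ is finite, and $\sum_kA(k+t)^2w(k)<\infty$.

(ii) $m(n+t)$ and $m(2n+t)$ are $O(\eta^{0.9})$.

(iii) If $\rho_*<1$, then $m(2n+t)=O(\eta^{1.5})$.

(iv) If $\rho_*=1$, then $\eta^{1/n}\to1$ and $\limsup A(n+t)/\eta\le1$.

*Proof:* 1) Suppose that $\rho_*=e^{-\tau}<1$. Then $A(k)=O(e^{-0.99\tau|k|})$ and $m(k)=O(e^{-0.98\tau|k|})$. There are arbitrarily large $l$ with $A(l)\ge e^{-1.01\tau l}$. For each of them, let $n$ maximize $A(n)e^{-1.5\tau|n-l|}$ over $\mathbb Z$. Since $A$ is even, we may take $n\ge0$. Then

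$$A(n+k)\le A(n)e^{1.5\tau|k|},\qquad A(n)\ge e^{-1.01\tau n+0.49\tau|n-l|}.$$

As $A$ is bounded, the second inequality forces $n\to\infty$ with $l$. These estimates give (i)–(iii).

2) Suppose that $\rho_*=1$. Multiplying $A$ by a constant, we may assume that $A\le1/2$. Put $\omega=-\log A$. Take $s=1/10$ if $\liminf_{k\to\infty}\omega(k)/k^{1/10}=0$, and $s=1$ otherwise. In both cases, $\liminf\omega(k)/k^s=0$.

Given $l$, let $n$ minimize $\omega(k)/\min(1,(k/l)^s)$ over $k\ge1$. A minimizer exists because $\omega(k)\to\infty$. It tends to infinity with $l$ because the above lower limit is zero. Minimality gives

$$A(k)\le\eta^{\min(1,(|k|/n)^s)}\le\eta^{\min(1,|k|/n)}\quad\text{for all }k.\tag{12}$$

In particular, $\omega(n)/n\le\omega(k)/k$ for $1\le k\le n$, so $\eta^{1/n}\to1$. If $n'\ge n-|t|$, then (12) also gives, for all $k$,

$$\max\{A(n'),\,A(k)A(k+n')\}\le\eta^{1-|t|/n}=(1+o(1))\eta.\tag{13}$$

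This proves (iv) and the finiteness of $w$. It also shows that $A(k+t)w(k)$ is bounded in $k$, which proves (i).

For (ii), let $n'$ be $n+t$ or $2n+t$, with $n$ large. Suppose that $s=1/10$. One of $|k|$ and $|k+n'|$ is at least $0.4n$, and $0.4^{1/10}>0.9$. So (12) and the summability of $A$ give $m(n')=O(\eta^{0.9})$. If $s=1$, then $\omega(k)\ge c|k|^{1/10}$ for some $c>0$, so $A^{0.1}$ is summable. By (13), $A(k)A(k+n')=O(\eta^{0.9}A(k)^{0.1})$, which again gives (ii). ∎

### D. Absence of Cancellation

Write $\kappa_q$ for the cumulant of order $q$. A non-Gaussian law with moments of all orders has infinitely many nonzero cumulants. Otherwise, its characteristic function would be the exponential of a polynomial of degree greater than two, which Marcinkiewicz's theorem excludes [17].

**Lemma 3:** Let $J$ be finite. For each $j\in J$, let $\theta_j(q)$ be a real sequence that is nonzero for infinitely many $q$. Let $v_i$, $i=(j,s)\in J\times\mathbb Z$, be nonzero, pairwise nonproportional real functions on a countable set. Let $\lambda_i$ be real numbers with $\sum_i(1+|\lambda_i|)v_i(t)^2<\infty$ at each point $t$. Suppose that, for every finitely supported $u$,

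$$\sum_{i=(j,s)}\lambda_i\,\theta_j(q)\,\langle v_i,u\rangle^q=0\quad\text{for all large }q.\tag{14}$$

Then all $\lambda_i$ vanish.

*Proof:* Suppose not. Discard the indices with $\lambda_i=0$, and every $j$ with no index left. Put $\Theta(q)=\max_j|\theta_j(q)|$. Along a subsequence, $\Theta(q)>0$ and $(|\theta_j(q)|/\Theta(q))^{1/q}\to\sigma_j\in[0,1]$, with $\max_j\sigma_j=1$.

Choose $u$ so that the numbers $\sigma_j|\langle v_i,u\rangle|$ are not all zero. They tend to zero, so their maximum is attained at finitely many indices and is separated from the other values. Choose a finite set, containing the support of $u$, on which the maximizing $v_i$ are pairwise nonproportional. Ties between them occur only on finitely many hyperplanes. After a small perturbation of $u$ on this set, the maximum $b>0$ is therefore attained at a single index $i_0$.

Divide (14) by $\Theta(q)$. The term $i_0$ has modulus $|\lambda_{i_0}|(b+o(1))^q$. For some $b'<b$, the other terms total at most $C\,b'^{\,q-2}\sum_i|\lambda_i|\langle v_i,u\rangle^2$. This contradicts (14). ∎

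## IV. Proof of Theorem 1

### A. Two Linear Forms

The support $\Sigma$ has no isolated point. If the noise is nonzero, then $\Sigma=\mathbb R$. Otherwise, H3 implies that some filter has infinitely many nonzero coefficients. Then $Z(0)$ has no atom, by Lévy's criterion: a convergent sum of independent variables has no atom when the product of their largest point masses is zero [17].

Put $r=1/h'$. It suffices to prove that $r$ is constant on $\Sigma$. By H4, $h$ is then affine on $\Sigma$, and its constant term vanishes because $Z$ and $W$ are centered. We assume that $r$ is not constant on $\Sigma$ and seek a contradiction.

Let $\mathcal T$ be the space of smooth functions on $\mathbb R$ with compactly supported derivative. It is invariant under the change of variable $w=h(z)$, and the derivative of $F$ with respect to $w$ is $rF'$. Define

$$\ell(F)=\mathbb EF'(Z(0)),\qquad\tilde\ell(F)=\mathbb E(rF')(Z(0)).$$

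Since $F'$ ranges over all of $C_c^\infty$, our assumption makes these forms linearly independent. Choose $G,H\in\mathcal T$, centered under the law of $Z(0)$, with

$$\ell(G)=\tilde\ell(H)=0,\qquad\tilde\ell(G)=\ell(H)=1.$$

Set $c(k)=\mathbb E[G(Z(0))H(Z(k))]$. Exchanging the two models exchanges $G$ with $H$, and $c(k)$ with $c(-k)$.

From now on, $n\to\infty$ in $\mathcal N$. The letter $\nu$ denotes a lag $\pm n+t_0$, with the sign and $t_0$ fixed. By (10) and Lemma 2(ii), all the overlaps below are $O(\eta^{0.9})$.

A *window function* is a polynomial $\Phi$ in finitely many variables $F(Z(t))$, with $F\in\mathcal T$. Write $\partial_t\Phi$ for its derivative with respect to $Z(t)$. Lemma 1(ii), applied in the two models, gives

$$\begin{aligned}\operatorname{Cov}(G(Z(-\nu)),Z(0))&=c(\nu)+O(\eta^{1.8}),\\ \operatorname{Cov}(W(0),H(Z(\nu)))&=c(\nu)+O(\eta^{1.8}).\end{aligned}\tag{15}$$

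Applying it again, we obtain, for every window function,

$$\operatorname{Cov}(G(Z(-\nu)),\Phi)=\sum_tc(\nu+t)\,\mathbb E[\partial_t\Phi]+O(\eta^{1.8}),\tag{16}$$

$$\operatorname{Cov}(\Phi,H(Z(\nu)))=\sum_tc(\nu-t)\,\mathbb E[r(Z(t))\partial_t\Phi]+O(\eta^{1.8}).\tag{17}$$

In the first model, it also gives

$$\operatorname{Cov}(\Phi,H(Z(\nu)))=\operatorname{Cov}(\Phi,Z(\nu))+O(\eta^{1.8})\quad\text{if }\mathbb E\nabla\Phi=0.\tag{18}$$

### B. A Lower Bound

We show that, for some $\varepsilon>0$, some choice of $\nu$ and some subsequence of $\mathcal N$,

$$|c(\nu)|\ge\varepsilon\eta.\tag{19}$$

1) For $i=(j,s)$, put $\xi_i=S_j(s)$ and $v_i(t)=a_j(t-s)$. These sequences are pairwise nonproportional, by our reduction and because a nonzero summable sequence is not proportional to a nontrivial shift of itself. By Lemma 2(i), we can pass to a subsequence on which all the limits $\lambda_i=\lim v_i(\nu)/\eta$ exist. The same lemma gives $\sum_i|\lambda_i|v_i(t)^2<\infty$.

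Let $\Phi$ be any smooth function of $(Z(t))_{|t|\le L}$, with derivatives of polynomial growth and $\mathbb E\nabla\Phi=0$. Gaussian integration by parts gives $\operatorname{Cov}(\Phi,N(\nu))=0$. By (4),

$$|\mathbb E[\Phi\xi_i]|\le C\sum_{|t|\le L}v_i(t)^2.\tag{20}$$

Lemma 2(i) and dominated convergence now yield

$$\frac{\operatorname{Cov}(\Phi,Z(\nu))}{\eta}\longrightarrow\Lambda(\Phi):=\sum_i\lambda_i\,\mathbb E[\Phi\xi_i].\tag{21}$$

2) Suppose that (19) fails, so that $c(\pm n+t)=o(\eta)$ for every $t$. Take $\nu=n$ or $\nu=-n$. By (17) and (18), $\Lambda(\Phi)=0$ for every window function with zero mean gradient.

This extends to every polynomial $Q$ in $(Z(t))_{|t|\le L}$ with zero mean gradient. Choose $\psi\in\mathcal T$ equal to the identity near zero, and replace each argument $z$ of $Q$ by $b\psi(z/b)$. Subtract multiples of the $H(Z(t))$ to restore a zero mean gradient. Their coefficients tend to zero as $b\to\infty$. The resulting window functions converge to $Q$, with polynomial bounds on their derivatives that are uniform in $b\ge1$. So (20) holds uniformly, and $\Lambda(Q)=0$.

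3) For finitely supported $u$, put $V=\sum_tu_tZ(t)$. Define its Appell polynomials by the formal identity

$$e^{xy}/\mathbb Ee^{xV}=\sum_qQ_q(y)x^q/q!.$$

For $q\ge2$, we have $\mathbb EQ_q'(V)=q\,\mathbb EQ_{q-1}(V)=0$. Moreover, $\mathbb E[Q_q(V)\xi_i]$ is the joint cumulant of $\xi_i$ and $q$ copies of $V$. Step 2 therefore gives

$$\sum_{i=(j,s)}\lambda_i\,\kappa_{q+1}(S_j)\,\langle v_i,u\rangle^q=0\qquad(q\ge2).$$

By Lemma 3, all $\lambda_i$ vanish. We may use one subsequence for both signs. Thus $a_j(\pm n)=o(\eta)$, and the limit in (21) is zero for $\nu=\pm n$.

4) Put $H^\circ(z)=H(z)-z$, which has zero mean derivative. By Lemma 1(ii) and step 3,

$$\begin{aligned}\operatorname{Cov}(H(Z(0)),H(Z(n)))&=R(n)+\operatorname{Cov}\big(H^\circ(Z(0)),Z(n)+Z(-n)\big)+O(\eta^{1.8})\\&=R(n)+o(\eta).\end{aligned}$$

The left side is $O(\eta^{1.8})$ by (17), since $\tilde\ell(H)=0$. Hence $R(n)=o(\eta)$, and so $A_Z(n)=o(\eta)$.

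The same argument in the second model gives $A_W(n)=o(\eta)$ along a further subsequence. This is impossible, since $\eta=\max(A_Z(n),A_W(n))$. So (19) holds, and we fix such lags $\nu$.

If $\rho<1$, Lemma 1(i) in the first model shows that $c$ decays exponentially. Then (19) and Lemma 2(iv) exclude $\rho_*=1$. Thus $\rho<1$ if and only if $\rho_*<1$.

### C. The Three-Point Identity

For a centered $F\in\mathcal T$, consider

$$C_\nu(F)=\mathbb E[G(Z(-\nu))\,F(Z(0))\,H(Z(\nu))].$$

Suppose first that $\rho<1$. By (10), (11) and Lemma 2, the error in Lemma 1(iii) is $O(\eta^{2.25}+\eta^{2.4})=o(\eta^2)$ in both models. Also, $c(\nu)=O(\eta^{0.9})$.

In the first model, $G$ has zero mean derivative. Lemma 1(iii), (15) and (17) give

$$\begin{aligned}C_\nu(F)&=\operatorname{Cov}(G(Z(-\nu)),Z(0))\,\operatorname{Cov}(F'(Z(0)),H(Z(\nu)))+o(\eta^2)\\&=c(\nu)^2\,\mathbb E(rF'')(Z(0))+o(\eta^2).\end{aligned}\tag{22}$$

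In the second model, $H$ has zero mean derivative. We apply Lemma 1(iii) with the outer functions exchanged, and use (15) and (16):

$$\begin{aligned}C_\nu(F)&=\operatorname{Cov}(H(Z(\nu)),W(0))\,\operatorname{Cov}((rF')(Z(0)),G(Z(-\nu)))+o(\eta^2)\\&=c(\nu)^2\,\mathbb E(rF')'(Z(0))+o(\eta^2).\end{aligned}\tag{23}$$

Subtracting and using (19), we obtain

$$\mathbb E(r'F')(Z(0))=0.\tag{24}$$

Since $F'\in C_c^\infty$ is arbitrary, $r'$ vanishes on $\Sigma$. Either $\Sigma$ is an interval, or $r$ is analytic and $\Sigma$ has an accumulation point. In both cases $r$ is constant on $\Sigma$, a contradiction.

### D. Slowly Decaying Memory

Suppose now that $\rho=1$. Restrict $F$ by $\ell(F)=\tilde\ell(F)=0$. By (17) and (18),

$$\operatorname{Cov}(F(Z(0)),Z(\pm\nu))=O(\eta^{1.8}).$$

By symmetry, the same holds with $W(\pm\nu)$ in place of $Z(\pm\nu)$. Lemma 1(iv) then gives (22) and (23), and hence (24), for these $F$.

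The linear form $F\mapsto\mathbb E(r'F')(Z(0))$ is therefore a combination of $\ell$ and $\tilde\ell$. That is, for some constants $k_0,k_1$,

$$r'=k_0+k_1r\quad\text{on }\Sigma.\tag{25}$$

By H4, two cases remain.

1) *$\Sigma=\mathbb R$.* The function $r$ is nonconstant and has no zero, so it is not affine. Hence $r=c_0+c_1e^{k_1z}$ with $c_1k_1\ne0$. Then $h'=1/r$ is integrable at one end of the line, and $h$ is not onto. This contradicts H2.

2) *$\Sigma=[z_0,z_1]$.* By (25), $r$ is strictly monotone on $\Sigma$. Since $Z(0)$ is bounded, the noise vanishes and the sources are bounded. Pass to a subsequence on which (21) holds for the lags $\nu$. By Lemma 2(iv), $|\lambda_i|\le1$. So, by (4), the series

$$\Lambda(F)=\sum_i\lambda_i\,\mathbb E[F(Z(0))\xi_i]$$

converges absolutely for every $F\in\mathcal T$.

For $\ell(F)=0$, equations (17), (18) and (21) give $c(\nu)\tilde\ell(F)/\eta\to\Lambda(F)$. Taking $F=G$ shows that $c(\nu)/\eta$ has a limit $y$, which is nonzero by (19). Hence $\Lambda=x\ell+y\tilde\ell$ on $\mathcal T$, for some constant $x$.

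Choose $F\in\mathcal T$ equal to $e^{\theta z}$ near $\Sigma$, and divide by $\theta\,\mathbb Ee^{\theta Z(0)}$. We get

$$\sum_i\lambda_i\frac{\mu_i(\theta v_i(0))}{\theta}=x+y\,\frac{\mathbb E[r(Z(0))e^{\theta Z(0)}]}{\mathbb Ee^{\theta Z(0)}},\qquad\mu_i(u)=\frac{\mathbb E[\xi_ie^{u\xi_i}]}{\mathbb Ee^{u\xi_i}}.$$

The sources are bounded and centered, so $|\mu_i(u)|\le C\min(1,|u|)$. By dominated convergence, the left side tends to zero as $\theta\to\pm\infty$. The right side tends to $x+yr(z_1)$ and $x+yr(z_0)$, respectively. Thus $r(z_0)=r(z_1)$, which contradicts strict monotonicity.

This completes the proof of part (a).

### E. The Filters

We restore the sensor index. By part (a), $\tilde Z$ has the law of $\mathbf DZ$, where $\mathbf D=\operatorname{diag}(d_p)$. Put $v_{j,s}(p,t)=d_pa_{pj}(t-s)$. For finitely supported $u$ and $q\ge3$, the cumulant of order $q$ of $\langle u,\mathbf DZ\rangle$ is

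$$\sum_{j,s}\kappa_q(S_j)\langle v_{j,s},u\rangle^q.$$

Subtract the corresponding expression for $\tilde Z$. The difference is zero.

Whenever column $l$ of the second model is a delayed copy of $b\,(d_pa_{pj})_p$, group the two families of terms. Their common coefficient is $\theta(q)=\kappa_q(S_j)-b^q\kappa_q(\tilde S_l)$. By H1, each column has at most one such partner. For a column without a partner, $\theta(q)$ is, up to sign, the cumulant of a non-Gaussian source. It is therefore nonzero infinitely often.

Discard the families whose coefficient is zero for all large $q$. Lemma 3, with all $\lambda_i=1$, shows that no family remains. So every column has a partner, and the paired cumulants agree for large $q$. This proves part (b). ∎

*Proof of Corollary 1:* Subtract constants from the $g_p$ so that $g(X)$ is centered. By Wiener's lemma, $\mathbf B$ has a summable inverse $\mathbf C$, and $g(X)=\mathbf C*Y$. Since $\mathbf C$ is invertible, no two of its columns agree up to scale and delay. Once any Gaussian components of $Y$ are counted as noise, this is a second model satisfying H1.

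Theorem 1 shows that all $K$ components of $Y$ are non-Gaussian. It also gives $g(X)=\mathbf D\mathbf A*S$ and $\mathbf C=\mathbf D\mathbf A*\boldsymbol\Pi$, where $\mathbf A=(a_{pj})$ and $\boldsymbol\Pi$ is a permutation combined with scales and delays. Hence $Y=\boldsymbol\Pi^{-1}*S$. ∎
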